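# The Sharp Schedule Exponent for Convergence of Bounded Sketched CPD-ALS Iterates, with an Application to SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run proximally regularized sketched CPD-ALS with sketch size of order $t^\alpha$ and proximal weight of order $t^\beta$ at iteration $t$, where $\alpha\ge0$ and $0\le\beta<1$. For unbiased, well-concentrated sketches such as uniform row sampling, we prove that if $\alpha+2\beta>1$, then almost every bounded trajectory converges to a single critical point. No nondegeneracy is assumed. For a ridge-penalized objective with row sampling, boundedness is automatic, and an example shows that the exponent is sharp. The same argument proves that bounded trajectories of stochastic gradient descent (SGD) on any real analytic function converge almost surely for step sizes $t^{-\beta}$, $1/2<\beta<1$, when the noise has locally bounded moments of all orders. Earlier results at this generality need $\beta>2/3$.

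## 1. Overview

Aggour et al. (2020) show that sketched CPD-ALS visits an approximate critical point if every sketch is large enough to force a decrease of the objective. The required size is inversely proportional to the fraction of the residual that the next update can remove. This fraction is unknown and tends to zero. Their analysis leaves open how fast the sketch size, or the regularization, must grow for the algorithm to converge.

We answer this question for power-law schedules: the product of the sketch size and the squared proximal weight must grow with an exponent greater than one. In particular, when the proximal weight grows as $t^\beta$ with $1/2<\beta<1$, one sampled fiber per update suffices for bounded trajectories to converge.

Most guarantees for sketched ALS concern a single least squares solve (Larsen & Kolda, 2022; Fakih et al., 2026). Proofs that a whole sequence converges usually combine descent with the Łojasiewicz inequality, as Xu & Yin (2013) do for exact proximal block updates. The stochastic form of this method stops well short of square-summable noise, as Table 1 shows. For diffusions controlled only through a Łojasiewicz Lyapunov function, its threshold cannot be improved (Dereich & Kassing, 2022). To our knowledge, the range $1/2<\beta\le2/3$ was open for SGD even on polynomials.

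| Result | Step sizes $t^{-\beta}$ |
|---|---|
| Tadić (2015) | $3/4<\beta\le1$ |
| Dereich & Kassing (2024); Qiu et al. (2024) | $2/3<\beta\le1$ |
| Theorem 4 | $1/2<\beta<1$ |

Table 1: Exponents for which bounded SGD trajectories converge almost surely on every analytic objective, with bounded martingale noise.

Section 2 states deterministic conditions that cover both ALS and SGD. Section 3 constructs the Lipschitz vector fields against which we test the iteration.

Section 4 contains the main step. Summing the one-step descent inequality allows noise of size $\sigma$ to raise the objective by $\sigma^2m$ in $m$ steps. For tame objectives and small total noise, we reduce this to $O(\sigma^2m^\eta)$ for every $\eta>0$. Section 5 deduces convergence.

Section 6 applies the result to sketched CPD-ALS and to SGD, and Section 7 proves sharpness. Our constants are not effective, and we do not treat general square-summable schedules.

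## 2. Structural Conditions for Perturbed Descent

Vector norms are Euclidean, and $\Delta_t=x_{t+1}-x_t$.

**Assumption 1** (Tame objective). *The function $f:\mathbb R^d\to\mathbb R$ has a locally Lipschitz gradient, and its restriction to each ball is definable in a polynomially bounded o-minimal structure on the real field.*

Every real analytic function qualifies, as does every semialgebraic function with a locally Lipschitz gradient (van den Dries & Miller, 1996). For the CPD objective, one may read "definable" as "semialgebraic" throughout.

**Assumption 2** (Perturbed descent). *The sequence $(x_t)$ lies in a closed ball $\Omega$. There are $\beta\in[0,1)$, $q\in\mathbb R$ and $L\ge1$ such that, for all large $s$ and all $s\le t\le 2s$,*

$$t^\beta N_t\Delta_t=-\nabla f(y_t)+u_t+r_t,\qquad y_t\in[x_t,x_{t+1}],\quad \|r_t\|\le L\|\Delta_t\|^2, \tag{1}$$

$$\|N_t\|\le L,\qquad \tfrac12(N_t+N_t^T)\succeq L^{-1}I,\qquad \|N_t-N_s\|\le L\Big(\|x_t-x_s\|+\frac{t-s}{s}\Big), \tag{2}$$

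$$\Big\|\sum_{i=s}^{t-1}u_i\Big\|\le Ls^{-q}\sqrt{t-s}, \tag{3}$$

$$f(x_{t+1})\le f(x_t)-L^{-1}t^\beta\|\Delta_t\|^2+Lt^{-\beta-2q}. \tag{4}$$

The matrices $N_t$ need not be symmetric, which accommodates Gauss–Seidel sweeps. Condition (3) is the only cancellation in the noise that we use.

We work on one window at a time. Fix $f$, $\Omega$ and $L$, and let $0<\gamma\le1$ and $\sigma>0$. Write $e_t=\gamma f(x_t)$. Call $x_0,\dots,x_T\in\Omega$ a **$(\gamma,\sigma)$-path** if

- $N_t\Delta_t=-\gamma\nabla f(y_t)+w_{t+1}-w_t+r_t$, with $y_t,r_t$ as in (1) and $\|w_t-w_s\|\le\sigma\sqrt{t-s}$ for $s\le t$;
- (2) holds with $(t-s)/T$ in place of $(t-s)/s$;
- $e_{t+1}-e_t+L^{-1}\|\Delta_t\|^2\le L\sigma^2$.

Any consecutive piece of a path is again a path. Under Assumption 2, multiplying (1) and (4) by $T^{-\beta}$ shows that $x_T,\dots,x_{2T}$ is a path with

$$\gamma=T^{-\beta},\qquad \sigma=O(T^{-\beta-q}), \tag{5}$$

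after $L$ is enlarged independently of $T$.

Along a path, $\|\gamma\nabla f(y_t)\|\le C(\|\Delta_t\|+\sigma)$. Since $\nabla f$ is Lipschitz on $\Omega$, the third property gives

$$|\gamma f(y_t)-e_t|\le C(\|\Delta_t\|^2+\sigma^2)\le C'\big((e_t-e_{t+1})_++\sigma^2\big). \tag{6}$$

## 3. Lipschitz Test Fields

We use definable choice, $C^1$ cell decomposition and uniform finiteness (van den Dries & Miller, 1996), together with three further results.

**(F1)** A definable function of $h>0$ either vanishes near $0$ or is asymptotic to $ch^r$ as $h\downarrow0$, with $c\ne0$ and $r\in\mathbb R$ (Miller, 1994).

**(F2)** Consider a bounded definable family of compact sets of dimension less than $k$. Every Hausdorff limit of its members is definable and has dimension less than $k$ (Lion & Speissegger, 2004).

**(F3)** Let $V(z)\subset\mathbb R^d$ be nonempty, compact and convex for each $z$ in a metric space. If every set of at most $2^d$ points admits a $K$-Lipschitz selection $\xi(z)\in V(z)$, then the whole space admits a $c_dK$-Lipschitz selection. Here $c_d\ge1$ depends only on $d$ (Fefferman & Shvartsman, 2018).

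A Lipschitz field on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant and supremum norm, by Kirszbraun's theorem and projection onto a ball. We make such extensions without comment.

The fields below are in the spirit of Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994). By (F3), we only have to construct them on finitely many points. We do so by differentiating a definable family of worst-case configurations, using the following estimate.

**Lemma 1.** *Let $(g_p)$ be a definable family of real functions on subsets of $(0,1)^k$. For each $i$, the volume of $\{|\partial_ig_p|>K|g_p|\}$ tends to zero as $K\to\infty$, uniformly in $p$.*

*Proof.* Discarding a null set, restrict to points near which $g_p$ is $C^1$ and nonzero. Each line in direction $i$ meets the remaining set in a uniformly bounded number of intervals. It suffices to show that their lengths tend to zero uniformly.

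Otherwise there is $\ell>0$ such that, for every $K$, one of these sets contains a closed segment of length $\ell$. Choose $p$ and the segment definably in $K$. The ratio of the larger endpoint value of $|g_p|$ to the smaller is then a definable function of $K$ that is at least $e^{K\ell}$. This contradicts polynomial boundedness. □

The first construction strengthens the Łojasiewicz inequality by making its witnessing direction uniformly Lipschitz.

**Lemma 2.** *Let $f$ satisfy Assumption 1, and let $f_*\in\mathbb R$. There are $K<\infty$ and $\kappa\in(0,1/2)$ such that, for all small $h>0$, the set $Z_h=\{x\in\Omega:h/2\le f(x)-f_*\le2h\}$ carries a $K$-Lipschitz field $\xi$ with*

$$\|\xi\|\le Kh^\kappa,\qquad \langle\xi,\nabla f\rangle\ge h/4.$$

*Proof.* By o-minimality we may assume that $Z_h$ is nonempty for all small $h$. For a configuration $z=(z_j)_{j\le2^d}$ in $Z_h$, call $(v_j)$ admissible if

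$$\langle v_j,\nabla f(z_j)\rangle\ge h/4,\qquad \|v_j-v_l\|\le K\|z_j-z_l\|.$$

Let $m(z)$ be the infimum of $\max_j\|v_j\|$ over admissible choices, capped at $1$. Choose $z(K,h)$ definably so that $m(z(K,h))\ge\frac12\sup_zm(z)$.

Let $g(K,h)$ be any coordinate of any difference $z_j-z_l$. Apply Lemma 1 to the family $\theta\mapsto g(K,h(1+\theta))$. It gives $K_0$, independent of $K$, such that $|h\,\partial_hg|>K_0|g|$ cannot hold for all small $h$. By o-minimality, $|h\,\partial_hg|\le K_0|g|$ for all small $h$.

Now fix $K=K_0$ and set $v_j=h\,\partial_hz_j$. These vectors satisfy the Lipschitz constraints. For any bounded definable $g$, (F1) gives $hg'(h)=O(h^\kappa)$ for some $\kappa>0$, since otherwise integration would make $g$ unbounded. Hence $\|v_j\|=O(h^\kappa)$. Applying the same fact to $g_j=(f(z_j)-f_*)/h\in[1/2,2]$ gives

$$\langle v_j,\nabla f(z_j)\rangle=h(g_j+hg_j')\ge h/4$$

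for small $h$. So $(v_j)$ is admissible and $\sup_zm(z)=O(h^\kappa)$. Apply (F3) to $V(z)=\{v:\|v\|\le Ch^\kappa,\ \langle v,\nabla f(z)\rangle\ge h/4\}$. □

The second construction applies to a sequence of rescalings of $f$, whose gradients may blow up. Fix a nonprincipal ultrafilter on $\mathbb N$. "For most $n$" means on a set in this ultrafilter.

**Lemma 3.** *Let $U_n$ be members of a definable family of functions, each $C^1$ on a neighborhood of its domain $D_n\subset\mathbb R^d$. Let $\chi:(0,1)^k\to\mathbb R^{d+1}$ be definable and $C^1$, with $k\ge1$. Suppose $\Theta\subset(0,1)^k$ lies in no definable set of dimension less than $k$.*

*Then there are $\theta\in\Theta$ and $K<\infty$ with the following property. For arbitrarily small $\rho>0$, for most $n$, and for each $i\le k$, the set*

$$Z=\{z\in D_n:\|(z,U_n(z))-\chi(\theta)\|\le\rho\}$$

*carries a $K$-Lipschitz field $\xi$ with*

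$$\big\|\big(\xi(z),\langle\xi(z),\nabla U_n(z)\rangle\big)-\partial_i\chi(\theta)\big\|\le K\rho. \tag{7}$$

*Proof.* Let $B_i(K,\rho,n)$ be the set of $\theta$ for which some $2^d$ points of $Z$, with repetitions allowed, admit no $K$-Lipschitz field satisfying (7). These sets belong to one definable family. Choose witnesses $z_j(\theta)$ definably in all parameters.

Consider the coordinates $g$ of $z_j-z_l$ and of $(z_j,U_n(z_j))-\chi$. If all of them satisfied $|\partial_ig|\le K|g|$ at a point of differentiability, then $\xi(z_j)=\partial_iz_j$ would be $K$-Lipschitz and would satisfy (7). This is impossible for witnesses. By Lemma 1, the volume of $B=\bigcup_iB_i$ therefore tends to zero as $K\to\infty$, uniformly in $\rho$ and $n$.

Suppose that every $\theta\in\Theta$ belongs to $B(K,\rho,n)$ for every $K$, all sufficiently small $\rho$, and most $n$. Let $\theta_1,\theta_2,\dots$ be dense in $\Theta$. For each $j$, some set $B(j,\rho_j,n_j)$ contains $\theta_1,\dots,\theta_j$. The volumes of these sets tend to zero, so their points lie within $o(1)$ of their boundaries. A subsequential Hausdorff limit of the boundaries then contains $\Theta$, contradicting (F2).

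Thus some $\theta\in\Theta$ and $K$ satisfy $\theta\notin B(K,\rho,n)$ for arbitrarily small $\rho$ and most $n$. Apply (F3) and replace $K$ by $c_dK$. □

## 4. Approximate Monotonicity of Perturbed Descent

For a path and indices $s<t$, define

$$Q(s,t)=e_t-e_s+\frac{\|x_t-x_s\|^2}{2L^2(t-s)}.$$

By Cauchy–Schwarz, $Q(s,t)\le Q(s,i)+Q(i,t)$ for $s<i<t$. In particular, $Q(s,t)\le L\sigma^2(t-s)$.

**Theorem 1.** *Let $f$ satisfy Assumption 1, and fix $\Omega$, $L$ and $\eta\in(0,1)$. There is $\Lambda\ge1$ such that every $(\gamma,\sigma)$-path with $\Lambda\sigma^2T^{1+\eta}\le1$ satisfies*

$$Q(s,t)\le\Lambda\sigma^2(t-s)^\eta\qquad\text{for all }0\le s<t\le T.$$

The theorem limits how much the objective can rise. It also bounds the net displacement without bounding the length of the trajectory, which is infinite in typical applications.

The proof rescales a shortest counterexample. The desired inequality then holds on all shorter intervals, and this permits summation by parts. The next lemma does so by the dyadic argument of Young (1936).

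**Lemma 4.** *Suppose a path satisfies $Q(i,j)\le\vartheta(j-i)^\eta$ for all $i<j$, where $\vartheta\ge\sigma^2$. For $s<t$, put*

$$m=t-s,\qquad W=m\big((e_s-e_t)_++\vartheta m^\eta\big).$$

*If $\xi$ is $K$-Lipschitz and $\|\xi\|\le G$, then*

$$\Big|\gamma\sum_{i=s}^{t-1}\langle\xi(y_i),\nabla f(y_i)\rangle+\langle\xi(x_s),N_s(x_t-x_s)\rangle\Big|\le G\sigma\sqrt m+C(K+G)W+CG\frac mT\sqrt W,$$

*where $C$ depends only on $L$ and $\eta$.*

*Proof.* Bisect $[s,t]$ repeatedly at integer points, leaving unit intervals intact. Level $j\le\lceil\log_2m\rceil$ is a partition into at most $2^j$ intervals, each of length at most $h_j=2m/2^j$. Write $\delta x$ and $\delta w$ for increments over these intervals. On an interval $[a,b]$, the hypothesis gives

$$\|\delta x\|^2\le2L^2h_j\big(e_a-e_b+\vartheta h_j^\eta\big).$$

The energies telescope, so level $j$ contributes at most $8L^22^{-j\eta}W$ to $\sum\|\delta x\|^2$. Each level contributes at most $\sigma^2m$ to $\sum\|\delta w\|^2$. Summing over all levels gives

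$$\sum\big(\|\delta x\|^2+\|\delta w\|^2\big)\le CW. \tag{8}$$

Substitute $\gamma\nabla f(y_i)=-N_i\Delta_i+w_{i+1}-w_i+r_i$. By (8), dropping $r_i$ and then replacing $\xi(y_i)$ by $\xi(x_i)$ costs at most $C(K+G)W$.

For any vector sequences $\phi$ and $p$,

$$\sum_{i=s}^{t-1}\langle\phi_i,p_{i+1}-p_i\rangle-\langle\phi_s,p_t-p_s\rangle=\sum\langle\phi_c-\phi_a,\,p_b-p_c\rangle,$$

where the last sum runs over the intervals $[a,b]$ that were split, and $c$ is the splitting point.

First take $\phi_i=\xi(x_i)$ and $p=w$. The right side is at most $CKW$ in absolute value, and the boundary term is at most $G\sigma\sqrt m$.

Next take $\phi_i=N_i^T\xi(x_i)$ and $p=x$. Here

$$\|\phi_c-\phi_a\|\le L(K+G)\|x_c-x_a\|+LG(c-a)/T.$$

Since $\sum(c-a)^2\le Cm^2$, Cauchy–Schwarz and (8) bound the right side by $C(K+G)W+CG(m/T)\sqrt W$. □

*Proof of Theorem 1.* Suppose the claim fails with $\Lambda=n$ for every $n$. For each $n$, pass to a shortest violating piece and relabel it $x_0,\dots,x_T$. We suppress the dependence on $n$. Then

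$$Q(0,T)>n\sigma^2T^\eta,\qquad n\sigma^2T^{1+\eta}\le1.$$

Since $Q(0,T)\le L\sigma^2T$, we have $T\to\infty$. By minimality and subadditivity, Lemma 4 applies for large $n$ with $\vartheta=2n\sigma^2$.

**Step 1: rescaling.** Set

$$H=n\sigma^2T^\eta+(e_0-e_T)_+,\qquad r=\sqrt{TH},\qquad U_n(z)=\frac{\gamma f(x_0+rz)-e_0}{H}.$$

The functions $U_n$, with domains $(\Omega-x_0)/r$, belong to one definable family. The violation gives $(e_0-e_T)_+\le\operatorname{diam}(\Omega)^2/T$, so $r$ is bounded. Also $\sigma^2/H\to0$.

For $\tau\in[0,1]$ and $i=\lfloor\tau T\rfloor$, put $z_n(\tau)=(x_i-x_0)/r$ and $E_n(\tau)=(e_i-e_0)/H$. The bounds on $Q$ give $-3\le E_n\le2$ and a uniform bound on $z_n$. Let $z$ and $E$ be the pointwise limits along the ultrafilter, and put $b=L^{-2}$. Then

$$E(\tau')-E(\tau)+\frac b2\,\frac{\|z(\tau')-z(\tau)\|^2}{\tau'-\tau}\le2(\tau'-\tau)^\eta\qquad(\tau<\tau'). \tag{9}$$

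Hence $z$ is continuous. The bounded function $E$ has one-sided limits everywhere by (9), so it has only countably many discontinuities.

The violation becomes

$$E(1)+\tfrac b2\|z(1)\|^2\ge\nu\ge0,\qquad\text{where }\nu+(-E(1))_+=1.$$

This implies $E(1)+b\|z(1)\|^2>0$. Otherwise $\nu=0$ and $z(1)=0$, which would give both $E(1)\ge0$ and $E(1)=-1$.

Put $p=z(1)$. For a sufficiently small $\varepsilon>0$, the function

$$\psi(\tau)=E(\tau)+2b\langle p,z(\tau)\rangle-(b\|p\|^2+\varepsilon)\tau$$

satisfies $\psi(1)>\psi(0)=0$.

**Step 2: choosing a time.** By (9), $\psi$ has no upward jumps. For $y\in(0,\psi(1))$, the time $\tau_y=\inf\{\tau:\psi(\tau)\ge y\}$ therefore satisfies $\psi(\tau_y)=y$. So $\psi$ is strictly increasing on an uncountable set $\mathcal T\subset(0,1)$ of continuity points of $E$.

Choose a definable set $S\subset\mathbb R^{d+1}$ of least dimension $k$ that contains $(z(\tau),E(\tau))$ for uncountably many $\tau\in\mathcal T$. We may take $S$ to be a $C^1$ cell, and we discard the other times from $\mathcal T$. We have $k\ge1$, because $\psi$ decreases on any set where $(z,E)$ is constant. Let $\chi:(0,1)^k\to S$ be a definable $C^1$ diffeomorphism.

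All but countably many points of $\mathcal T$ are limits from the right of points of $\mathcal T$. Let $\Theta$ consist of the parameters $\chi^{-1}(z(\tau),E(\tau))$ of these times. By minimality of $k$, Lemma 3 applies. It supplies $\theta$, $K$ and a corresponding time $\tau_0$. Choose $\tau_j\in\mathcal T$ with $\tau_j\downarrow\tau_0$ strictly.

**Step 3: the tangential equation.** Let $N$ be the ultrafilter limit of $N_{\lfloor\tau_0T\rfloor}$. Write $\delta\tau$, $\delta z$ and $\delta E$ for increments from $\tau_0$ to $\tau$. We claim that each tangent vector $(v,a)$ of $S$ at $\chi(\theta)$ satisfies

$$\langle v,N\delta z\rangle+a\,\delta\tau=o(\delta\tau+\|\delta z\|)\qquad\text{as }\tau\downarrow\tau_0. \tag{10}$$

By linearity, it suffices to treat $(v,a)=\partial_i\chi(\theta)$. Take a radius $\rho\le1$ and fields $\xi_n$ from Lemma 3.

If $\tau$ is close enough to $\tau_0$, then for most $n$ all rescaled iterates between these two times lie well inside the $\rho$-neighborhood defining $Z$. Indeed, the bound on $Q$ traps their energies between $E_n(\tau)-O(\delta\tau^\eta)$ and $E_n(\tau_0)+O(\delta\tau^\eta)$, and $E$ is continuous at $\tau_0$. The same bound keeps their positions within $O(\sqrt{\delta\tau})$ of $z_n(\tau_0)$. By (6), the rescaled points $y_t$ lie in $Z$ as well.

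Apply Lemma 4 on this interval to $\xi(x)=r\,\xi_n((x-x_0)/r)$. This field is $K$-Lipschitz, has $G=O(r)=O(1)$, and satisfies $\gamma\langle\xi,\nabla f\rangle=H\langle\xi_n,\nabla U_n\rangle$. Divide the resulting inequality by $r^2=TH$ and take the limit in $n$.

The term $G\sigma\sqrt m/r^2=O(\sigma/\sqrt H)$ vanishes. Moreover,

$$\lim_n W/r^2\le\delta\tau\big((-\delta E)_++2\,\delta\tau^\eta\big)=o(\delta\tau),$$

so the other two error terms are $o(\delta\tau)$. Using (7), we obtain

$$|\langle v,N\delta z\rangle+a\,\delta\tau|\le K\rho(\delta\tau+L\|\delta z\|)+o(\delta\tau).$$

As $\rho$ can be arbitrarily small with $K$ fixed, (10) follows.

**Step 4: the contradiction.** Restrict to $\tau=\tau_j$. The cell $S$ is either a graph or a band over a $C^1$ cell $S'\subset\mathbb R^d$. Since $z(\tau_j)\in S'$, we can write $\delta z=v_j+o(\|\delta z\|)$, with $v_j$ tangent to $S'$ at $z(\tau_0)$.

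Tangent vectors $v$ of $S'$ lift linearly to tangent vectors $(v,a(v))$ of $S$. Estimate (10) is uniform over unit tangent vectors, so we may apply it to $v_j$:

$$\langle\delta z,N\delta z\rangle+a(v_j)\,\delta\tau=o\big(\|\delta z\|\,\delta\tau+\|\delta z\|^2\big). \tag{11}$$

Coercivity of $N$ now gives $\|\delta z\|=O(\delta\tau)$.

If $S$ were a band, $(0,1)$ would be tangent to it, and (10) would give $\delta\tau=o(\delta\tau)$. So $S$ is the graph of a $C^1$ function, and $\delta E=a(v_j)+o(\delta\tau)$. With $\bar v=\delta z/\delta\tau$, equation (11) yields $\delta E/\delta\tau\le-b\|\bar v\|^2+o(1)$. Consequently

$$\frac{\psi(\tau_j)-\psi(\tau_0)}{\tau_j-\tau_0}\le-b\|\bar v-p\|^2-\varepsilon+o(1).$$

This is negative for large $j$, although $\psi$ is increasing on $\mathcal T$. □

## 5. Convergence to a Critical Point

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\beta+q>1/2$. Then $x_t$ converges to a critical point $x_\infty$ of $f$. For some $\varepsilon>0$,*

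$$\|x_t-x_\infty\|=O(t^{-\varepsilon/2}),\qquad |f(x_t)-f(x_\infty)|=O(t^{\beta-1-\varepsilon}).$$

*Proof.* Choose $\eta\in(0,1)$ with $\delta=2(\beta+q)-1-\eta>0$. By (5), Theorem 1 applies on $[T,2T]$ for large $T$. On that window,

$$f(x_t)-f(x_s)+\frac{\|x_t-x_s\|^2}{2L^2\gamma(t-s)}\le\theta_T:=\frac{\Lambda\sigma^2T^\eta}{\gamma}=O(T^{\beta-1-\delta}). \tag{12}$$

Summing over doubling windows gives $f(x_t)\le f(x_s)+O(s^{\beta-1-\delta})$ for all $t>s$. Hence $f(x_t)$ has a limit $f_*$, and

$$f(x_s)\ge f_*-O(s^{\beta-1-\delta}). \tag{13}$$

Take $K$ and $\kappa$ from Lemma 2. We claim that there are $\rho\in(0,1)$ and $C_1$ with the following property for large $T$. Suppose that

$$h=f(x_s)-f_*\ge\theta_T/\rho,\qquad m=\lceil C_1h^{2\kappa-1}/\gamma\rceil,\qquad T\le s<s+m\le2T.$$

Then

$$f(x_{s+m})-f_*\le(1-\rho)h. \tag{14}$$

Suppose (14) fails. By (12), all values $f(x_i)-f_*$ with $s\le i\le s+m$ lie in $[(1-2\rho)h,(1+\rho)h]$. For small $\rho$, (6) then gives $y_i\in Z_h$ for $s\le i<s+m$.

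Apply Lemma 4 with $\vartheta=\Lambda\sigma^2$ and the field of Lemma 2. We have $W\le2\rho\gamma mh$, $\sigma^2m\le W$ and $\|x_{s+m}-x_s\|^2\le2L^2W$. Therefore

$$\gamma mh/4\le C\big(h^\kappa\sqrt W+W\big),$$

with $C$ independent of $\rho$. For small $\rho$, the last term can be absorbed on the left, leaving $\gamma m\le C'h^{2\kappa-1}$. Taking $C_1>C'$ proves the claim.

Fix $0<\varepsilon<\min\{\delta,2\kappa(1-\beta)\}$ and put $h_T=T^{\beta-1-\varepsilon}$, so that $\theta_T=o(h_T)$. While $h\ge h_T$, the block length $m$ is

$$O\big(T^{\beta+(1+\varepsilon-\beta)(1-2\kappa)}\big)=o(T/\log T).$$

Starting at time $T$, at most $O(\log T)$ applications of (14) bring the gap below $h_T$, and this happens before time $2T$. By (12), $f(x_{2T})-f_*\le2h_T$.

Together with (12) and (13), this gives $|f(x_t)-f_*|=O(t^{\beta-1-\varepsilon})$. Returning to (12),

$$\max_{T\le t\le2T}\|x_t-x_T\|^2=O(\gamma Th_T)=O(T^{-\varepsilon}).$$

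Summing over doubling windows proves convergence at the stated rate.

Finally, apply Lemma 4 on $[T,2T]$ with constant unit fields. Since $W\to0$, the sum $\gamma\sum_{i=T}^{2T-1}\nabla f(y_i)$ stays bounded. As $\gamma T\to\infty$, we conclude that $\nabla f(x_\infty)=0$. □

## 6. Guarantees for Sketched CPD-ALS and SGD

Let $x=(\mathbf A,\mathbf B,\mathbf C)$ be factor matrices of any rank, and let $\mu\ge0$. The objective is

$$F(x)=\|\boldsymbol{\mathcal X}-[\![\mathbf A,\mathbf B,\mathbf C]\!]\|_F^2+\mu\|x\|^2.$$

The case $\mu=0$ is that of Aggour et al. (2020). Fix $\ell,\lambda>0$, and use sketch size $\ell_t=\lceil\ell t^\alpha\rceil$ and proximal weight $\lambda_t=\lambda t^\beta$ for $t\ge1$. With $\mathbf M=(\mathbf C_t\odot\mathbf B_t)^T$, the first update of sweep $t$ is

$$\mathbf A_{t+1}=\operatorname{argmin}_{\mathbf A}\|(\mathbf X_{(1)}-\mathbf A\mathbf M)\mathbf S\|_F^2+\mu\|\mathbf A\|_F^2+\lambda_t\|\mathbf A-\mathbf A_t\|_F^2. \tag{15}$$

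The other two factors are updated in turn, each with a fresh sketch.

**Assumption 3** (Unbiased, concentrated sketches). *Conditionally on everything drawn earlier, $\mathbf E=\mathbf S\mathbf S^T-\mathbf I$ has mean zero, and $\mathbb E\|\mathbf E\|^p\le C_p\ell_t^{-p/2}$ for every $p\ge2$.*

This holds for Gaussian projections and for i.i.d. row sampling with probabilities bounded below, including uniform sampling. In each case $\mathbf E$ is an average of $\ell_t$ independent centered matrices with bounded moments.

**Theorem 3.** *Suppose Assumption 3 holds, $\alpha\ge0$, $0\le\beta<1$, and $\alpha+2\beta>1$. Almost surely on the event that the factor matrices stay bounded, they converge to a critical point of $F$, with the rates of Theorem 2.*

*If $\mu>0$ and the sketches sample rows with probabilities bounded below, then the factors are bounded for every schedule. In that case the convergence is almost sure.*

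**Theorem 4.** *Let $f$ satisfy Assumption 1, let $\gamma_0>0$, and let*

$$x_{t+1}=x_t-\gamma_0t^{-\beta}(\nabla f(x_t)-u_t).$$

*Suppose that, given the past, $u_t$ has mean zero and its $p$-th moment is bounded by a locally bounded function of $x_t$. If $1/2+1/p<\beta<1$, then $x_t$ converges to a critical point almost surely on the event that it stays bounded.*

Neither theorem requires an individual step to decrease the objective, and neither schedule depends on the residual. Both proofs use the following standard estimate.

**Lemma 5.** *Let $(d_t)$ be martingale differences with $\mathbb E\|d_t\|^p\le Ct^{-pq_0}$, where $p\ge2$. For each $q<q_0-1/p$, they almost surely satisfy (3) with a finite random $L$.*

*Proof.* Let $T$ be a power of two. There are $O(T)$ dyadic intervals $I$ in $[T,4T)$. By the Burkholder and Markov inequalities, each satisfies $\|\sum_Id_i\|\le T^{-q}\sqrt{|I|}$ except with probability $O(T^{-p(q_0-q)})$. By Borel–Cantelli, all of these bounds hold for large $T$. Every interval is a disjoint union of at most two dyadic intervals of each length, and summing a geometric series gives (3). □

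In both proofs below, it suffices to treat trajectories that stay in a fixed ball. We multiply each martingale difference by the predictable indicator that the current point lies in a suitably larger ball. This makes the moment bounds uniform and changes nothing on those trajectories.

*Proof of Theorem 3.* Let $\mathbf R=\mathbf X_{(1)}-\mathbf A_t\mathbf M$ and $\boldsymbol\Delta=\mathbf A_{t+1}-\mathbf A_t$. The optimality condition for (15) is

$$\boldsymbol\Delta\big((\lambda_t+\mu)\mathbf I+\mathbf M\mathbf M^T\big)=\mathbf R\mathbf M^T-\mu\mathbf A_t+(\mathbf R-\boldsymbol\Delta\mathbf M)\mathbf E\mathbf M^T.$$

Put $u^{(1)}=2(\mathbf R-\boldsymbol\Delta\mathbf M)\mathbf E\mathbf M^T$. Define $u^{(2)}$ and $u^{(3)}$ in the same way, and stack them into $u_t$.

Let $H_{kj}$ be the blocks of the Hessian of $F$, let $\Delta^{(k)}$ be the $k$-th block increment, and let $x^{(k)}$ be the point halfway through that update. Since $F$ is quadratic in each block,

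$$2\lambda_t\Delta^{(k)}+\tfrac12H_{kk}(x^{(k)})\Delta^{(k)}=-\nabla_kF(x^{(k)})+u^{(k)}. \tag{16}$$

The update changes $F$ by exactly $\langle\nabla_kF(x^{(k)}),\Delta^{(k)}\rangle$. As $H_{kk}\succeq0$, it follows that

$$F(x_{t+1})\le F(x_t)-\lambda_t\|\Delta_t\|^2+\|u_t\|^2/(4\lambda_t). \tag{17}$$

Now expand (16) about the midpoint $y_t=(x_t+x_{t+1})/2$. Block $j$ of $x^{(k)}-y_t$ equals $\Delta^{(j)}/2$ for $j<k$, zero for $j=k$, and $-\Delta^{(j)}/2$ for $j>k$. Hence

$$\big(2\lambda_tI+J(x_t)\big)\Delta_t=-\nabla F(y_t)+u_t+O(\|\Delta_t\|^2), \tag{18}$$

where $J_{kj}=H_{kj}/2$ for $j\le k$ and $J_{kj}=-H_{kj}/2$ for $j>k$. The off-diagonal part of $J$ is skew-symmetric, and its diagonal blocks are positive semidefinite. So $N_t=2\lambda I+t^{-\beta}J(x_t)$ satisfies (1) and (2).

It remains to control the noise. Let $\boldsymbol\Delta^0$ be the unsketched increment, which is determined before $\mathbf S$ is drawn. Subtracting the two optimality conditions gives

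$$(\boldsymbol\Delta-\boldsymbol\Delta^0)\big((\lambda_t+\mu)\mathbf I+\mathbf M\mathbf S\mathbf S^T\mathbf M^T\big)=(\mathbf R-\boldsymbol\Delta^0\mathbf M)\mathbf E\mathbf M^T. \tag{19}$$

Thus $\|\boldsymbol\Delta-\boldsymbol\Delta^0\|_F=O(\|\mathbf E\|/\lambda_t)$, and

$$u^{(1)}=2(\mathbf R-\boldsymbol\Delta^0\mathbf M)\mathbf E\mathbf M^T+O(\|\mathbf E\|^2/\lambda_t).$$

Choose $0<\eta<\alpha/2+\beta-1/2$ and set $q=\alpha/2-\eta$. The first term satisfies (3), by Lemma 5 with $p$ large.

By Borel–Cantelli, $\|\mathbf E\|\le t^{-q}$ eventually. For $t\le2s$, the second term summed over $[s,t)$ is therefore at most

$$C(t-s)s^{-2q-\beta}\le Cs^{-q}\sqrt{t-s},$$

because $q+\beta>1/2$. The other blocks are handled identically. So (3) holds, (17) gives (4), and Theorem 2 applies.

For the boundedness claim, pair the optimality condition of (15) with $\mathbf A^+=\mathbf A_{t+1}$:

$$\langle\mathbf A^+\mathbf M\mathbf S-\mathbf X_{(1)}\mathbf S,\mathbf A^+\mathbf M\mathbf S\rangle+\mu\|\mathbf A^+\|_F^2+\lambda_t\langle\mathbf A^+-\mathbf A_t,\mathbf A^+\rangle=0.$$

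The first term is at least $-\|\mathbf X_{(1)}\mathbf S\|_F^2/4$. If $\|\mathbf A^+\|_F\ge\|\mathbf A_t\|_F$, the last term is nonnegative, so $\mu\|\mathbf A^+\|_F^2\le\|\mathbf X_{(1)}\mathbf S\|_F^2/4$. Under row sampling with probabilities bounded below, the right side has a deterministic bound. The same argument applies to the other factors. □

*Proof of Theorem 4.* Take $N_t=I/\gamma_0$, $y_t=x_t$ and $r_t=0$. Lemma 5 gives (3) for some $q\in(1/2-\beta,-1/p)$. Smoothness gives

$$f(x_{t+1})-f(x_t)\le\langle u_t,\Delta_t\rangle-\gamma_0^{-1}t^\beta\|\Delta_t\|^2+C\|\Delta_t\|^2,$$

which implies (4) for large $t$. Apply Theorem 2. □

## 7. Sharpness of the Threshold

**Theorem 5.** *Regard $\mathbf X=\mathbf I_3-\frac13\mathbf 1\mathbf 1^T$ as a $3\times3\times1$ tensor. Fit rank one with $\mu=1/4$ and i.i.d. uniform row sampling, starting at a global minimizer. Let $\alpha,\beta\ge0$ and $0<\alpha+2\beta\le1$. The iterates are bounded, and the probability that they converge tends to zero as $\lambda\to\infty$.*

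*Proof.* Take $\lambda\ge1$. By the proof of Theorem 3, the iterates stay in a ball that does not depend on $\lambda$. Put $\sigma_t^2=1/(\ell_t\lambda_t^2)$. Then $\sum\sigma_t^2=\infty$ and $\sigma_t^2=o(1/\lambda_t)$.

Let $\Phi_t$ be the unsketched sweep, and write $x_{t+1}=\Phi_t(x_t)+\zeta_t$. By (19), $\zeta_t$ is a linear function of the three sketch errors, with coefficients $O(1/\lambda_t)$, plus a remainder $O(\sum\|\mathbf E\|^2/\lambda_t^2)$. Its conditional mean is thus $O(\sigma_t^2)$, and its norm is sub-Gaussian at scale $\sigma_t$. Equations (17) and (18) without noise give

$$F(x)-F(\Phi_t(x))\ge c_0\|\nabla F(x)\|^2/\lambda_t. \tag{20}$$

**Critical points.** Write $x=(\mathbf a,\mathbf b,c)$. Identify the range of $\mathbf X$ with $\mathbb C$, and put $z=\mathbf X\mathbf a$ and $w=\mathbf X\mathbf b$. Then

$$F=2-2c\operatorname{Re}(z\bar w)+c^2\|\mathbf a\|^2\|\mathbf b\|^2+\mu\|x\|^2.$$

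Up to the symmetry $(\mathbf b,c)\mapsto(-\mathbf b,-c)$, the nonzero critical points form the circles

$$\mathbf a=\mathbf b\in\operatorname{range}\mathbf X,\qquad \|\mathbf a\|=c=\varrho,$$

where $\varrho$ is one of the two simple positive roots of $\varrho-\varrho^4=\mu$.

In the variables $(|z|,|w|,c)$, the Hessian has eigenvalues $4\mu$, $4\mu$ and $2\varrho(4\varrho^3-1)\ne0$. It is positive in $\arg z-\arg w$ and in the two directions outside the range of $\mathbf X$, and these groups of variables decouple. So near each circle, the distance $D$ to that circle is $O(\|\nabla F\|)$. Also, $\min F\le7/4<F(0)=2$.

**No nonzero critical limit.** Fix $x_*$ on a circle. Let $\theta_1$ and $\theta_2$ be the arguments of $z$ and $w$, measured from $x_*$ and extended smoothly outside a neighborhood of it. The new $\mathbf a$ is a positive multiple of $\lambda_t\mathbf a+c\mathbf X\mathbf S\mathbf S^T\mathbf b$. With $\omega_t=\varrho/(\lambda_t+\varrho)$, the unsketched sweep therefore gives

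$$\theta_1^+=\theta_1+\omega_t(\theta_2-\theta_1)+O(D^2/\lambda_t),\qquad \theta_2^+=\theta_2+\omega_t(\theta_1^+-\theta_2)+O(D^2/\lambda_t).$$

It follows that $\Phi_t$ changes $\phi_t=(1-\omega_t)\theta_1+\theta_2$ by only $O(D^2/\lambda_t)$.

At $x_*$, the first sketch contributes $\omega_t\mathbf v^T\mathbf E\mathbf u$ to the linear change in $\phi_t$. Here $\mathbf u=\mathbf a/\varrho$ and $\mathbf v$ form an orthonormal basis of the range of $\mathbf X$. The variance of this contribution is

$$\frac{3\omega_t^2}{\ell_t}\sum_ju_j^2v_j^2=\frac{\omega_t^2}{2\ell_t}.$$

The other sketches are independent of the first. After multiplication by $\lambda_t$, the linear coefficients are Lipschitz in $x$, uniformly in $t$. So the linear change in $\phi_t$ has variance at least $c_1\sigma_t^2$ throughout a neighborhood of $x_*$.

Set $\Psi_t=\phi_t^2-\varepsilon F$. Choose $\varepsilon>0$ small, and then shrink the neighborhood. There, (20) gives $\Psi_t(\Phi_t(x))\ge\Psi_t(x)$, because $\phi_t(x_*)=0$. Also $\nabla\Psi_t(x_*)=0$, and

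$$\nabla^2\Psi_t(x_*)=2\nabla\phi_t\nabla\phi_t^T-\varepsilon\nabla^2F.$$

A Taylor expansion in $\zeta_t$ now shows that, for $x_t$ in this neighborhood and $t$ large,

$$\mathbb E[\Psi_{t+1}(x_{t+1})\mid x_t]\ge\Psi_t(x_t)+\tfrac12c_1\sigma_t^2-C|\omega_{t+1}-\omega_t|.$$

The last terms are summable, $\Psi_t$ is uniformly bounded, and $\sum\sigma_t^2=\infty$. By optional stopping, the iterates almost surely leave the neighborhood after any given time. Finitely many such neighborhoods cover the circles.

**No noncritical limit.** Near a noncritical point, (20) gives an expected decrease in $F$ of order $1/\lambda_t$ for large $t$. Since $\sum1/\lambda_t=\infty$, the same stopping argument applies, and countably many neighborhoods cover all such points.

**The origin is unlikely.** Choose $\min F<F_1<F_2<2$ so that $[F_1,F_2]$ contains no critical value. For large $\lambda$, the increments of $F$ inside this band have conditional mean at most $-c_2/\lambda_t$, with sub-Gaussian fluctuations at scale $\sigma_t$. Every step changes $F$ by $O(1/\lambda)$.

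By the exponential supermartingale inequality, an upward crossing of the band that starts at time $s$ has probability at most $\exp(-c_3\ell_s\lambda_s)$. Since $\alpha+\beta>0$, the sum of these bounds over $s$ tends to zero as $\lambda\to\infty$. Convergence to the origin requires such a crossing. □
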